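# Sharp Dominance Thresholds for Maximin Share Allocations under Lexicographic Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the division of indivisible goods among agents whose valuations are nonnegative and additive. Teh (2026) proved that exact maximin share (MMS) allocations exist for *lexicographic extensions*. Such a valuation has a few-valued lower part from one of three families, and upper value classes in which one good is worth at least all lower-valued goods together. We determine how far this requirement can be relaxed as a function of class size. Allow the goods below an upper class of size $a$ to be worth up to $c(a)\ge1$ times one good of that class. For every $n\ge3$, all such $n$-agent instances have an MMS allocation if and only if $c(a)\le\gamma_n(a)$ for every $a$. The threshold $\gamma_n(a)$ is $1$, $2$, $5/2$, or $3$, according to the divisors of $a+1$, $a+2$, and $a+4$. Thus Teh's domain can be enlarged for every $n\ge3$, although no constant $c>1$ guarantees existence. A second threshold, equal to $1$ or $2$, separates the domains in which an MMS allocation can be found in polynomial time from those in which this is NP-hard.

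## 1 Introduction

An agent's *maximin share* (Budish, 2011) is the best value she can secure by dividing the goods into one bundle per agent and taking the worst bundle. With three or more additive agents, it may be impossible to give everyone this much (Kurokawa et al., 2018). Exact guarantees therefore need restrictions, and it is natural to ask where a given restriction stops working.

One such restriction is lexicographic dominance. Under *weakly lexicographic* valuations, goods of equal value form classes, and one good of a class outweighs everything below it. MMS allocations then exist (Ebadian et al., 2022). Teh (2026) showed that dominance is needed only above a lower part whose values, after scaling, lie in one of

$$\{0,1,d,d+1\},\qquad \{0,1,2,2e\},\qquad \{0,1,2,3,4\},\qquad d,e\in\mathbb Z_{\ge2}. \tag{1}$$

Dominance is still demanding. An heir may value a painting above half of the lesser goods in an estate without valuing it above all of them. Teh observes that his algorithm fails when the dominance inequality is weakened by any constant factor, but his example has an MMS allocation. How much must one upper good be worth for MMS allocations to *exist*?

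### 1.1 Our Results

The answer depends on how many goods are tied with it. Fix a function $c:\{1,2,\dots\}\to[1,\infty)$. A *$c$-extension* has a lower part as in (1), and the goods below each upper class of $a$ goods of value $H$ are worth at most $c(a)H$ in total. Teh's domain is the case $c\equiv1$. As in that domain, agents need not agree on their classes or lower parts. For $n\ge3$, define $\gamma_n(a)$ by the first applicable line of

$$\gamma_n(a)=\begin{cases}1&\text{if } a+1 \text{ has a divisor in }\{3,\dots,n\},\\ 2&\text{if } a+2 \text{ has a divisor in }\{3,\dots,n\},\\ 5/2&\text{if } a+4 \text{ has a divisor in }\{4,\dots,n\},\\ 3&\text{otherwise.}\end{cases} \tag{2}$$

Our main result, Theorem 3.2, is that every instance of $n$ agents with $c$-extensions has an MMS allocation **if and only if** $c(a)\le\gamma_n(a)$ for all $a$.

Computation has its own threshold. Let $\kappa_n(a)=1$ if $a+1$ has a divisor in $\{2,\dots,n\}$, and $\kappa_n(a)=2$ otherwise. If $c\le\kappa_n$, an MMS allocation can be found in polynomial time. Otherwise, finding one is NP-hard (Theorem 6.1).

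| class size $a$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\gamma_3(a)$ | 2 | 1 | 3 | 2 | 1 | 3 | 2 | 1 | 3 | 2 | 1 | 3 |
| $\gamma_4(a)$ | 2 | 1 | 1 | 2 | 1 | 2 | 1 | 1 | 3 | 2 | 1 | 5/2 |
| $\kappa_4(a)$ | 1 | 1 | 1 | 2 | 1 | 2 | 1 | 1 | 1 | 2 | 1 | 2 |

Since $\gamma_n(2)=1$, Teh's factor of one is the best constant. For every constant $c>1$, MMS allocations can fail to exist, and deciding existence is $\Delta_2^P$-complete for five agents (Corollary 6.2). On the other hand, for each $n\ge3$, infinitely many class sizes permit a factor of at least two. Our sufficient condition, Theorem 3.1, goes further by taking the position of a class into account. For example, a top class whose size is divisible by $n$ permits the factor $(n+1)/2$.

The difficulty in the existence proof is that an MMS partition may now distribute a class unevenly. We show that, within the thresholds, this happens only when at most two bundles still need lower-valued goods. Such partitions survive the removal of spaced bundles, except in one situation with three agents, which we solve directly. Above the thresholds, we embed arbitrary additive instances into the domain.

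### 1.2 Related Work

The closest work is that of Teh (2026). We use his rule for selecting a bundle and his preservation theorem, stated below as Theorem 2.3. The spaced bundles underlying that rule come from Ebadian et al. (2022). The class-by-class computation of the MMS is due to Aziz et al. (2023) and Hosseini et al. (2024), and Teh extends it to arbitrary lower parts. Lemma 4.1 describes how it can fail under weaker dominance. Zhang (2026) proves existence for all personalized bivalued valuations, a domain incomparable with ours.

Our counterexamples use the method of Kurokawa et al. (2018), refined by Feige et al. (2021), in which a common valuation is perturbed differently for different agents. Gupta and Seetharaman (2026) add large, commonly valued goods to known counterexamples in their hardness proofs. Padding with large goods to increase the number of agents appears in Feige et al. (2021) and Feige (2026). Ezra and Garbuz (2026) give additive counterexamples with only $n+O(\log n)$ goods. Our contribution on this side is an embedding that violates dominance only at one prescribed class size, and only slightly beyond its threshold.

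A related relaxation computes the shares with $n+r$ bundles. For general additive valuations, $r=O(\log^2 n)$ suffices (Feige and Grinberg, 2026), while no constant does (Farhat, 2026). Proposition 7.1 shows that $r$ extra bundles suffice when $c\equiv r+1$.

## 2 Preliminaries

There are $n$ agents and a finite set $G$ of goods. Each agent $i$ has a nonnegative additive valuation $v_i$. For $U\subseteq G$, a *$k$-partition of $U$ at $t$* is a partition into $k$ possibly empty bundles, each worth at least $t$. The largest such $t$ is $\mathrm{MMS}_k(v,U)$, and we omit $v$ when it is clear. An *MMS allocation* gives each agent $i$ at least $\mathrm{MMS}_n(v_i,G)$.

**The valuation domains.** A *class* consists of all goods of one positive value. A set of goods is *basic* if its values lie in a positive scaling of one of the sets in (1). The empty set is basic. List the classes as $L_1,L_2,\dots$, with values $H_1>H_2>\cdots$. Let $D_j=G\setminus(L_1\cup\dots\cup L_j)$, so $D_0=G$.

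**Definition 2.1.** A valuation $v$ is a *$c$-extension* if, for some $s\ge0$, the set $D_s$ is basic and $v(D_j)\le c(|L_j|)H_j$ for $j=1,\dots,s$.

If $a$ equal goods are distributed evenly among $k$ bundles, the number of bundles receiving only $\lfloor a/k\rfloor$ of them is $h_k(a)=k-(a\bmod k)$. Put

$$f(h)=\begin{cases}h&\text{if }h\le3,\\ (h+1)/2&\text{if }h\ge4.\end{cases}$$

For $h\ge1$, we have $h_k(a)=h$ exactly when $k\ge h$ and $k$ divides $a+h$. Also, $f(h_3(a))\le3$, and $f(h)\ge3$ for $h\ge5$. Hence

$$\gamma_n(a)=\min_{3\le k\le n}f(h_k(a)),\qquad \kappa_n(a)=\min_{2\le k\le n}h_k(a),\qquad \kappa_n\le\gamma_n. \tag{3}$$

**Definition 2.2.** A set $U$ is *$k$-admissible* for $v$ if one of the following holds.

1. $k\le2$.
2. $U$ is basic.
3. The highest class in $U$ has $a$ goods of value $H$, and, with $h=h_k(a)$, the other goods form an $h$-admissible set worth at most $f(h)H$.

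We call $v$ *$n$-admissible* if $G$ is. By (3) and induction on the number of classes, every $\gamma_n$-extension is $n$-admissible. Once the parameter $k$ falls to two, admissibility places no restriction on the remaining goods.

**Ordered instances and spaced bundles.** We may assume that all agents rank the goods in the same order. Sorting each agent's values preserves her MMS and the two definitions. An allocation of the sorted instance can be transferred back in polynomial time without loss to anyone (Bouveret and Lemaître, 2016; Barman and Krishnamurthy, 2020).

Suppose $k$ agents and the goods $U=\{g_1,g_2,\dots\}$ remain, listed in nonincreasing order of value. Let $S_q=\{g_1,g_{k+1},\dots,g_{(q-1)k+1}\}$, with $S_0=\varnothing$. Let $\mathcal F_{k,q}$ consist of the bundles $\{g_{r_1},\dots,g_{r_q}\}$ with $r_1<\dots<r_q$ and $r_j\ge(j-1)k+1$ for all $j$. Each has at most $\lambda$ goods among the first $k\lambda$, for every $\lambda$. We call $(r_1,\dots,r_q)$ its *rank vector*.

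**Theorem 2.3** (Teh, 2026, Theorems 3.1 and 4.1 and Lemma 4.3).

(a) *If all valuations are $1$-extensions, an MMS allocation exists and can be computed in polynomial time.*

(b) *Let $v$ be an ordered $1$-extension on $U$ with a $k$-partition at $t>0$, where $k\ge2$. Let $q\ge1$ satisfy $v(S_{q-1})<t$. Suppose the rank vector of $B\in\mathcal F_{k,q}$ is lexicographically at least that of every member of $\mathcal F_{k,q}$ worth at least $t$. Then $U\setminus B$ has a $(k-1)$-partition at $t$.*

A $1$-extension remains one when goods are deleted. A $\gamma_n$-extension need not, because its class sizes change. We therefore maintain a different invariant.

## 3 The Algorithm

The algorithm first gives each agent one of two descriptions. Fix her valuation $v$, and let $\mu$ be her MMS. From the original instance, define

$$k_1=n,\qquad \ell_j=\lfloor |L_j|/k_j\rfloor,\qquad k_{j+1}=h_{k_j}(|L_j|).$$

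Let $\lambda_j=\sum_{i\le j}\ell_i$ and $\Lambda_j=\sum_{i\le j}\ell_iH_i$. These numbers are never recomputed.

Write $N_j(X)=|X\cap(L_1\cup\dots\cup L_j)|$. A bundle $X$ is *$j$-full* if $N_i(X)\ge\lambda_i$ for all $i<j$ and $N_j(X)\ge\lambda_j+1$. Every bundle satisfies

$$v(X)\ge\sum_{i<j}(H_i-H_{i+1})N_i(X)+H_jN_j(X), \tag{4}$$

so a $j$-full bundle is worth at least $\Lambda_j+H_j$.

A *surrogate* for $\mu$ is an ordered $1$-extension $v'$ with a target $t'\le\mathrm{MMS}_n(v',G)$, such that $v'(X)\ge t'$ implies $v(X)\ge\mu$.

Now suppose $s\ge1$ and $\mu\le\Lambda_j+H_j$ for all $j\le s$. Call a bundle *open* if it is not $j$-full for any $j\le s$. A *plan of depth $s$* is a $k$-partition of $U$ at $\mu$ such that

1. at most two bundles are open;
2. every open bundle $X$ has $N_i(X)\ge\lambda_i$ for all $i<s$;
3. the sum of $\lambda_s+1-N_s(X)$ over the open bundles is at most three.

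Each term of this sum is positive. Thus the conditions persist when a bundle is discarded, or is replaced by one whose value and counts $N_i$ are no smaller.

An agent with a surrogate uses $v'$ and $t'$ throughout. An agent with a plan uses $v$ and the target $\mu$. She is *blocked* if $N_j(U)\le k\lambda_j$ for all $j\le s$. Agents with surrogates are never blocked. An agent *accepts* a bundle if it meets her target.

For a set of agents, Teh's *rightmost acceptable bundle* is found as follows. Take the least $q\ge0$ for which one of them accepts $S_q$. Among the members of $\mathcal F_{k,q}$ that one of them accepts, take the one with lexicographically largest rank vector. Such a $q$ exists if one of the agents has a $k$-partition at her target, because the longest $S_q$ is worth at least a $1/k$ fraction of $U$.

> **Algorithm 1.** *Input:* an ordered instance with $n\ge3$ agents and $n$-admissible valuations.
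>
> 1. Give each agent a surrogate or a plan (Lemma 4.3).
> 2. While at least three agents remain and none is blocked, give the rightmost acceptable bundle to an agent who accepts it. Remove her and the bundle.
> 3. If two agents remain, use cut and choose.
> 4. Otherwise, exactly three remain. Divide the goods as in Lemma 4.6.

**Theorem 3.1.** *If $n\ge3$ and every valuation is $n$-admissible, Algorithm 1 returns an MMS allocation.*

**Theorem 3.2.** *Let $n\ge3$ and $c:\{1,2,\dots\}\to[1,\infty)$. Every $n$-agent instance of $c$-extensions has an MMS allocation if and only if $c(a)\le\gamma_n(a)$ for all $a$. If this fails, there is a counterexample in which the lower parts are empty and all agents have the same classes in the same order.*

**Spaced bundles alone are insufficient.** Take three identical agents, six goods worth $7$, and seven goods worth $3$. This is a $\gamma_3$-extension. The MMS is $21$, one third of the total, so every bundle of an MMS allocation consists of three sevens or seven threes. A member of $\mathcal F_{3,q}$ has at most two sevens and at most five goods. Hence no such member can be allocated, and the last step of the algorithm must use other bundles.

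## 4 Preserving MMS under Weaker Dominance

We first show that every admissible valuation has one of the two descriptions. We then show that the descriptions survive each iteration, and finally treat blocked agents.

### 4.1 MMS after Adding One Class

**Lemma 4.1.** *Let $L$ consist of $a$ goods of value $H>0$, and let $D$ consist of goods of smaller value. Let $k\ge1$ and $\ell\ge0$ be integers with $h=k(\ell+1)-a\ge1$, and suppose $v(D)\le hH$. Put $\sigma=\mathrm{MMS}_k(L\cup D)-\ell H$.*

(a) *We have $\sigma\le H$. If $h\le k$, then $\sigma\ge\mathrm{MMS}_h(D)$.*

(b) *Suppose $\sigma>\mathrm{MMS}_h(D)$. Then $\ell\ge1$ and $v(D)>(h+1)H/2$. Moreover, in some optimal partition no bundle has more than $\ell+1$ goods of $L$, and at most $h-1$ bundles have fewer.*

*Proof.* The total value is at most $(a+h)H=k(\ell+1)H$, so $\sigma\le H$. If $h\le k$, form the *even partition*: give $\ell+1$ goods of $L$ to each of $k-h$ bundles, and give each other bundle $\ell$ goods of $L$ and one part of an optimal $h$-partition of $D$. Since $\mathrm{MMS}_h(D)\le H$, this proves (a).

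For (b), take an optimal partition. While a bundle has more than $\ell+1$ goods of $L$, move one to a bundle with at most $\ell$. The latter exists because $h\ge1$, and optimality is retained because $\sigma\le H$.

Suppose $p$ bundles now have fewer than $\ell+1$ goods of $L$, falling short by $d_1,\dots,d_p\ge1$. Then $\sum_i d_i=h$, and the $i$-th of these bundles has value at least $(d_i-1)H+\sigma$ in $D$. If $p=h$, then $\mathrm{MMS}_h(D)\ge\sigma$, a contradiction. Thus $1\le p\le h-1$. Some $d_i$ is at least two, so $\ell\ge1$.

Suppose $\sigma\le H/2$. An inclusion-minimal subset of $D$ worth at least $\sigma$ is either a single good or worth less than $2\sigma$. In both cases it is worth less than $H$. Removing $d_i-1$ such subsets from the $i$-th bundle therefore leaves at least $\sigma$ in $D$. We obtain $h$ disjoint subsets of $D$ worth at least $\sigma$, again a contradiction. Hence $\sigma>H/2$, and

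$$v(D)\ge(h-p)H+p\sigma>(h-p/2)H\ge(h+1)H/2. \qquad\square$$

### 4.2 Surrogates and Plans

Any partition of $D_{j-1}$ into $k_j$ bundles *lifts* to a partition of $G$ into $n$ bundles. For $i=j-1,\dots,1$, give $\ell_i$ goods of $L_i$ to each existing bundle, and create $k_i-k_{i+1}$ new bundles with $\ell_i+1$ goods of $L_i$ each. This uses all of $L_i$. At the end, the bundles created at step $i$ are $i$-full.

**Lemma 4.2.** *Suppose $D_s$ is basic. Let $\mu$ be any number with $\mu\le\Lambda_j+H_j$ for $1\le j\le s$ and $\mu\le\Lambda_s+\mathrm{MMS}_{k_{s+1}}(D_s)$. Then $v$ has a surrogate for $\mu$.*

*Proof.* Let $v'=v$ on $D_s$. For $j=s,\dots,1$, value each good of $L_j$ at $H'_j=v'(D_j)+1$. This is an ordered $1$-extension. Put $t'=\sum_{j\le s}\ell_jH'_j+\mathrm{MMS}_{k_{s+1}}(D_s)$. The terms after the $j$-th total at most $v'(D_j)$, so

$$0\le t'-\sum_{i\le j}\ell_iH'_i<H'_j\qquad(1\le j\le s).$$

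Every $j$-full bundle with $j\le s$ thus meets $t'$ under $v'$. Lifting an optimal $k_{s+1}$-partition of $D_s$ shows that $t'\le\mathrm{MMS}_n(v',G)$.

Now let $v'(X)\ge t'$. If $|X\cap L_j|=\ell_j$ for all $j\le s$, then $v(X)\ge\Lambda_s+\mathrm{MMS}_{k_{s+1}}(D_s)\ge\mu$. Otherwise take the first $j$ where equality fails. Since $v'(D_j)<H'_j$, a smaller count would give $v'(X)<t'$. So $X$ is $j$-full, and $v(X)\ge\mu$. $\square$

**Lemma 4.3.** *Let $n\ge3$, and let $v$ be $n$-admissible with MMS $\mu$. Then $v$ has a surrogate for $\mu$, or a plan with $n$ bundles on $G$.*

*Proof.* We consider $j=1,2,\dots$, maintaining that $k_j\ge3$, that $D_{j-1}$ is $k_j$-admissible, and that

$$\mu=\Lambda_{j-1}+\mathrm{MMS}_{k_j}(D_{j-1}),\qquad \mu\le\Lambda_i+H_i\quad(i<j).$$

This holds for $j=1$. If $D_{j-1}$ is basic, Lemma 4.2 gives a surrogate.

Otherwise, put $h=k_{j+1}$. The set $D_j$ is $h$-admissible, and $v(D_j)\le f(h)H_j\le hH_j$. Apply Lemma 4.1 to $L_j$ and $D_j$, with $k=k_j$ and $\ell=\ell_j$. It gives $\mu=\Lambda_j+\sigma$, where $\mathrm{MMS}_h(D_j)\le\sigma\le H_j$. There are three cases.

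- If $\sigma=\mathrm{MMS}_h(D_j)$ and $h\ge3$, continue with $j+1$.
- If $\sigma=\mathrm{MMS}_h(D_j)$ and $h\le2$, lift the even partition. It is a plan of depth $j$ with $h$ open bundles, each contributing one to the sum in condition 3.
- If $\sigma>\mathrm{MMS}_h(D_j)$, then $f(h)>(h+1)/2$, so $h\le3$. Lift the partition from Lemma 4.1(b). It has at most $h-1\le2$ open bundles, and the sum in condition 3 is $h$. It is a plan of depth $j$. $\square$

### 4.3 Removing a Spaced Bundle

We will use the following observation about a plan of depth $s$ with $k$ bundles. For $j\le s$,

$$\text{if } N_i(U)\le k\lambda_i \text{ for all } i<j, \text{ then every bundle } X \text{ has } N_i(X)=\lambda_i \text{ for all } i<j. \tag{5}$$

This follows by induction on $i$. A bundle with equality at all indices below $i$ is not full at any of them. Whether it is open or full at a later index, it has $N_i(X)\ge\lambda_i$. The bound on $N_i(U)$ then forces equality.

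**Lemma 4.4.** *Suppose an unblocked agent has a plan with $k\ge3$ bundles, and let $j$ be least with $N_j(U)>k\lambda_j$. Then she accepts $S_{\lambda_j+1}$. For every $B\in\mathcal F_{k,q}$ with $q\le\lambda_j+1$, she has a plan of the same depth with $k-1$ bundles on $U\setminus B$.*

*Proof.* By (5), $N_i(U)=k\lambda_i$ for $i<j$. Hence $S_{\lambda_j+1}$ is $j$-full, and she accepts it.

Put $\lambda=\lambda_{j-1}$, where $\lambda_0=0$. The *head* of a bundle is its part among the first $k\lambda$ goods of $U$, and its *tail* is the rest. The head of $B$ has $\lambda-z$ goods for some $z\ge0$. Its tail therefore has at most $\ell_j+1+z$ goods.

*Tails.* Some bundle of the plan has $N_j\ge\lambda_j+1$, so its tail contains a set $K$ of $\ell_j+1$ goods of $L_j$. The other $k-1$ tails contain at most $|K\setminus B|+z$ goods of $B$. Replace these, one for one, by goods of $K\setminus B$ for as long as possible. Since $L_j$ is the highest class occurring in any tail, no value or count $N_i$ decreases. At most $z$ goods of $B$ are left unreplaced. Thus at least $k-1-z$ of these tails now avoid $B$.

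*Heads.* Deal the $(k-1)\lambda+z$ head goods outside $B$ cyclically, in rank order, to $k-1$ new bundles. For $i<j$, we have $N_i(B)\le\lambda_i$, so $N_i(U\setminus B)\ge(k-1)\lambda_i$. Each new head therefore has $N_i\ge\lambda_i$ for all $i<j$. By (4) and (5), it is at least as good as every old head, in value and in all counts.

Moreover, $\min\{z,k-1\}$ new heads have more than $\lambda$ goods. They are $(j-1)$-full and need no tail. (If $j=1$, then $z=0$.) Attach distinct tails avoiding $B$ to the other heads, and distribute unused goods of $U\setminus B$ arbitrarily. The result is a plan. $\square$

Say that an agent is *ready* for $(U,k)$ if she has a plan with $k$ bundles on $U$, or a surrogate with a $k$-partition of $U$ at its target.

**Corollary 4.5.** *Let $k\ge3$. Consider a nonempty set of unblocked agents who are ready for $(U,k)$, and let $B$ be their rightmost acceptable bundle. Each of them is ready for $(U\setminus B,k-1)$.*

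*Proof.* For an agent with a plan, the choice of $q$ gives $q\le\lambda_j+1$, and Lemma 4.4 applies. For an agent with a surrogate, merge two bundles if $q=0$. If $q\ge1$, she rejects $S_{q-1}$, so her target is positive and Theorem 2.3(b) applies. $\square$

### 4.4 Blocked Agents

**Lemma 4.6.** *Suppose $k\ge3$ agents are ready for $(U,k)$ and one of them is blocked. Then $k=3$, and $U$ can be divided so that all three meet their targets.*

*Proof.* Consider a blocked agent whose plan has depth $s$. By (5), each bundle has exactly $\ell_i$ goods of $L_i$ for $i<s$. Each is thus open or $s$-full. Condition 3 gives

$$k(\lambda_s+1)-3\le N_s(U)\le k\lambda_s.$$

Hence $k=3$ and equality holds throughout. With $\ell=\ell_s$, condition 1 shows that the three bundles contain

$$(\ell-1,\ \ell,\ \ell+1)\qquad\text{or}\qquad(\ell-2,\ \ell+1,\ \ell+1) \tag{6}$$

goods of $L_s$. In particular, $\ell\ge1$.

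Divide $U$ into consecutive triples $\{g_1,g_2,g_3\},\{g_4,g_5,g_6\},\dots$. For $i\le s$, the set $L_i\cap U$ consists of $\ell_i$ whole triples. Call $\lambda_s$ the agent's *length*. A *wedge* for her has one good from each of the first $\lambda_s-1$ triples and two from the next. Every wedge is $s$-full, so she accepts it. It has the same values as a subset of the third bundle in (6), so its complement has a $2$-partition at her target.

Cut and choose serves two agents whenever one has a $2$-partition at her target and the other values the goods at least twice her target. This gives the following sufficient condition.

$(\ast)$ *Suppose agent 1 accepts $B$, and agents 1 and 2 both have $2$-partitions of $U\setminus B$ at their targets. Then all three agents can be served.*

Indeed, if agent 3 accepts $B$, give it to her and let the others cut and choose. Otherwise she values $U\setminus B$ above twice her target. Give $B$ to agent 1, and let agent 2 cut and agent 3 choose.

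If exactly one agent is blocked, apply Corollary 4.5 to the other two, with $k=3$, and use $(\ast)$. If two blocked agents have equal lengths, apply $(\ast)$ to a common wedge.

It remains to treat blocked agents 1 and 2 with lengths $\lambda<\lambda'$. By exchanging goods within her classes, agent 2 can arrange that the first two bundles in (6) each have at most one good in each of the first $\lambda'-1$ triples. In classes before her class $L_s$, give each bundle one good per triple. In $L_s$, give the first bundle one good from each of the first $\ell-1$ or $\ell-2$ triples, as (6) requires. Give the second one good from each triple and, in the second case of (6), another good from the last triple. The third takes the rest.

Agents 1 and 3 each accept at least one of these three bundles. If they can be given distinct bundles that they accept, agent 2 takes the remaining one. Otherwise both accept only one bundle, the same for both. So both reject one of the first two bundles, say $Y$. Give $Y$ to agent 2.

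Since $Y$ has at most one good in each of the first $\lambda$ triples, agent 1 has a wedge $K$ disjoint from $Y$. Let $Z=U\setminus(Y\cup K)$. She values $U\setminus K$ at least twice her target and rejects $Y$, so she accepts $Z$ as well as $K$. Agent 3 also rejects $Y$, so she accepts at least one of $K$ and $Z$. She takes that bundle, and agent 1 takes the other. $\square$

### 4.5 Completing the Proof of Theorem 3.1

*Proof of Theorem 3.1.* By Lemma 4.3, all agents are initially ready for $(G,n)$. Corollary 4.5 preserves readiness in every iteration. If the loop ends with two agents, both have $2$-partitions at their targets, and cut and choose serves them. Otherwise Lemma 4.6 applies. Every agent meets her target, and meeting a surrogate target implies receiving the original MMS. $\square$

Since $\gamma_n$-extensions are $n$-admissible, this also proves sufficiency in Theorem 3.2.

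## 5 Nonexistence Above the Thresholds

We start with unrestricted valuations for which *no* choice of $p$ agents can be served. The construction adapts known methods and is given in Appendix A.

**Lemma 5.1.** *For $n\ge p\ge3$, there are additive valuations $u_1,\dots,u_n$ with positive integer values on a set $E$, such that no $p$ of the agents can receive disjoint bundles worth at least their respective shares $\mathrm{MMS}_p(u_i,E)$.*

The next lemma places arbitrary valuations inside a nearly lexicographic instance.

**Lemma 5.2.** *Let $2\le k\le n$, $a\ge1$, $h=h_k(a)$, and $\varepsilon>0$. Suppose one of the following holds:*

- (I) $h=1$;
- (II) $h=2$ and $a\ge k$;
- (III) $a=1$ and $k=3$, so that $h=2$;
- (IV) $h=k=3$;
- (V) $h=4$, $a\ge k$, and $3$ divides $a$.

*Put $p=k$ in cases I–IV and $p=3$ in case V. Let $u_1,\dots,u_n$ be additive valuations on a nonempty set $E$ with nonnegative integer values, positive in case III. There are valuations $v_1,\dots,v_n$ on a set $G\supseteq E$ with the following properties.*

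(a) *All goods have positive value, and the agents have the same classes in the same order. The goods below a class of value $H$ are worth at most $(f(h)+\varepsilon)H$ if the class has size $a$, and at most $H$ otherwise.*

(b) *In every MMS allocation $(A_1,\dots,A_n)$, at least $p$ agents $i$ have $u_i(A_i\cap E)\ge\mathrm{MMS}_p(u_i,E)$.*

*In cases I–IV, the construction takes polynomial time for fixed $n$, $a$, and $\varepsilon$.*

*Proof.* Let $M>\max_i u_i(E)$ be a large integer. We define a common *base valuation* $b$ and put $v_i(X)=b(X)+u_i(X\cap E)$. All base values will be multiples of $M$. So will a number $T$ with two properties.

- **(E1)** For every partition of $E$ into $p$ parts, there is a partition of $G$ into $n$ bundles in which $p$ bundles contain the respective parts and have base value $T$, and the others have base value above $T$.
- **(E2)** If every bundle in an $n$-partition of $G$ has base value at least $T$, then at least $p$ have base value exactly $T$.

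These imply (b). By (E1), agent $i$'s MMS is at least $T+\mathrm{MMS}_p(u_i,E)$. Each bundle in an MMS allocation then has base value above $T-M$, hence at least $T$. The owners of the $p$ bundles supplied by (E2) satisfy (b).

In every case, the construction ends with $n-k$ *padding goods*, added one at a time. Each has base value exceeding $M$ plus the total base value of all earlier goods. These goods satisfy (a), and each forms a bundle of base value above $T$. Every $n$-partition has at least $k$ bundles without a padding good.

*Cases I–IV.* Let $\ell=\lfloor a/k\rfloor$, so $a+h=k(\ell+1)$. Use the following *block*, in which one good is marked by an underline and exponents denote multiplicities.

| Case | Block | Partition into $k$ parts of equal value |
|---|---|---|
| I | $3^a,\ 2,\ \underline1$ | $\{3^{\ell},2,\underline1\}$ and $k-1$ parts $\{3^{\ell+1}\}$ |
| II | $4^a,\ 3^2,\ \underline2$ | $\{4^{\ell-1},3^2,\underline2\}$ and $k-1$ parts $\{4^{\ell+1}\}$ |
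| III | $\underline1,\ 1^2$ | three singletons |
| IV | $3^a,\ 2^4,\ \underline1$ | $\{3^{\ell-1},2^3\}$, $\{3^{\ell},2,\underline1\}$, $\{3^{\ell+1}\}$ |

For $j=1,\dots,|E|$, take a copy of the block with base values multiplied by $M^j$. Identify its marked good with the $j$-th good of $E$. Let $T$ be the total base value of the blocks divided by $k$. The parts of each block can be assigned to $k$ bundles in any order, which gives (E1). The blocks have total base value $kT$, which gives (E2).

For (a), the lower blocks and all values $u_i$ together are an $O(\max\{1,u_i(E)\}/M)$ fraction of $M^j$. Thus, as $M$ grows, the ratio of the value below a class to the value of one of its goods tends to the corresponding ratio within a single block. For the top class of the block, which has size $a$, this limit is $h=f(h)$. For every other class it is at most $2/3$. In case III, the marked good forms the top class on its own because its $u_i$-value is positive. It suffices to take $M$ to be a constant multiple of $\max_i u_i(E)+1$, with the constant depending only on $a$ and $\varepsilon$. This proves (a) and the time bound.

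*Case V.* Here $k\ge4$, $a=k(\ell+1)-4$ with $\ell\ge1$, and $a=3\alpha$ with $\alpha\ge2$. Take scaled copies of the block $3^a,2,\underline1$ as above. Each block consists of $3\alpha+1$ pieces of equal base value, one being the pair $\{2,\underline1\}$. Divide these pieces into three groups of sizes $\alpha+1$, $\alpha+1$, and $\alpha-1$. The marked piece can go in any group. Over all blocks, the groups have base values $y$, $y$, and $y-\delta$, where

$$y=3(\alpha+1)\sum_{j=1}^{|E|}M^j,\qquad \delta=6\sum_{j=1}^{|E|}M^j.$$

Let $R$ be a sufficiently large multiple of $M$. Add five *medium* goods of base value $R$ and $a$ *large* goods of base value $2R-\delta$. Put

$$T=\ell(2R-\delta)+R+y.$$

As $R$ grows, the ratio in (a) tends to $5/2$ for the large class and to zero for the medium class. The classes within the blocks behave as in case I. This proves (a).

For (E1), give each of two bundles $\ell$ large goods, one medium good, and a group of value $y$. Give a third $\ell-1$ large goods, three medium goods, and the group of value $y-\delta$. All three have base value $T$. The remaining large goods form $k-3$ bundles of $\ell+1$ goods, each of base value $T+R-\delta-y>T$.

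For (E2), give weight two to each large good, weight one to each medium good, and weight zero to the blocks. Consider $k$ bundles without padding goods, each of base value at least $T$. A bundle of weight at most $2\ell$ has base value at most $2\ell R+3y<T$, so each has weight at least $2\ell+1$. The total weight available is

$$2a+5=k(2\ell+2)-3.$$

Hence at least three bundles have weight exactly $2\ell+1$. Three such bundles have total weight $6\ell+3$, so they contain at least $3\ell-1$ large goods. Their total base value is at most

$$(6\ell+3)R-(3\ell-1)\delta+(3y-\delta)=3T.$$

Each therefore has base value exactly $T$. $\square$

*Proof of necessity in Theorem 3.2.* Suppose $c(a)>\gamma_n(a)$. We find $k\in\{3,\dots,n\}$ with $f(h_k(a))=\gamma_n(a)$ to which Lemma 5.2 applies.

- If $\gamma_n(a)=1$, some such $k$ has $h_k(a)=1$. This is case I.
- If $\gamma_n(a)=2$, some such $k$ has $h_k(a)=2$. If $a\ge k$, this is case II. Otherwise $a+1=k-1\le n$. Since $\gamma_n(a)\ne1$, we must have $a+1<3$, which is case III.
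- If $\gamma_n(a)=3$, neither $a+1$ nor $a+2$ is divisible by three. Taking $k=3$ gives case IV.
- If $\gamma_n(a)=5/2$, then three divides $a$ for the same reason, and some $k\le n$ has $h_k(a)=4$. Also $a+1>n$, since otherwise $a+1$ would be its own divisor in $\{3,\dots,n\}$. Thus $a\ge k$, which is case V.

In each case $p\ge3$. Apply Lemma 5.2, with $\varepsilon=c(a)-\gamma_n(a)$, to the valuations of Lemma 5.1. By (a), the resulting valuations are $c$-extensions with empty lower parts and common classes. By (b), there is no MMS allocation. $\square$

## 6 Efficient Implementation and Hardness

Two bundles with an arbitrary additive structure do not prevent existence, but they can make the MMS hard to compute. This is why $k=2$ enters $\kappa_n$ in (3). In this section, values are rational and written in binary.

**Theorem 6.1.** *Let $n\ge3$ and $c:\{1,2,\dots\}\to[1,\infty)$. If $c\le\kappa_n$, an MMS allocation for $n$ agents with $c$-extensions can be computed in time polynomial in the input size. Otherwise, computing one is NP-hard, even for identical valuations.*

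*Proof.* Suppose $c\le\kappa_n$. We first compute the shares. Consider an upper class $L$ of $a$ goods of value $H$, the set $D$ below it, and $2\le k\le n$. Put $\ell=\lfloor a/k\rfloor$ and $h=h_k(a)$. By (3), $v(D)\le\min\{2,h\}H$.

If $\sigma>\mathrm{MMS}_h(D)$ in Lemma 4.1, then $(h+1)/2<\min\{2,h\}$, so $h=2$. In that case $\ell\ge1$, and one bundle has $\ell-1$ goods of $L$. Thus $\sigma\le v(D)-H$. Conversely, if $h=2$ and $\ell\ge1$, give one bundle $D$ and $\ell-1$ goods of $L$, and give every other bundle $\ell+1$ goods of $L$. This shows $\sigma\ge v(D)-H$. Therefore

$$\mathrm{MMS}_k(L\cup D)=\ell H+\begin{cases}\max\{\mathrm{MMS}_2(D),\ v(D)-H\}&\text{if }h=2\text{ and }\ell\ge1,\\ \mathrm{MMS}_h(D)&\text{otherwise.}\end{cases}$$

The recursion also produces an optimal partition. It ends when one bundle remains or the remaining set is basic. Basic sets can be recognized in polynomial time (Teh, 2026, Appendix D), and Theorem 2.3(a) for identical agents partitions them optimally.

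We can thus construct all surrogates and plans in polynomial time. The surrogate values have polynomial bit length, since they grow by a factor of at most $|G|+1$ per class. The proofs of Lemmas 4.4 and 4.6 are constructive. Whenever an agent with a surrogate must cut, Theorem 2.3(a) supplies her partition.

The rightmost acceptable bundle is found one rank at a time, as in Teh (2026, Section 5). A proposed initial part of the rank vector has an accepted completion exactly when its coordinatewise earliest completion is accepted. This test is valid for all ordered additive valuations. Hence Algorithm 1 runs in polynomial time.

Now suppose $c(a)>\kappa_n(a)$. If $\kappa_n(a)=1$, case I of Lemma 5.2 applies for some $2\le k\le n$. If $\kappa_n(a)=2$, then $a$ is even, and case II applies with $k=2$. Use $\varepsilon=c(a)-\kappa_n(a)$ and identical valuations $u_i=u$. The resulting valuations are identical $c$-extensions, so an MMS allocation exists.

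By Lemma 5.2(b), in any MMS allocation the $k$-th largest of the numbers $u(A_i\cap E)$ equals $\mathrm{MMS}_k(u,E)$. Computing this value is NP-hard for every fixed $k\ge2$: add $k-2$ goods, each worth half the total, to an instance of PARTITION. $\square$

**Corollary 6.2.** *For every constant $c>1$, deciding whether five agents with $c$-extensions have an MMS allocation is $\Delta_2^P$-complete.*

*Proof.* The problem is $\Delta_2^P$-complete for five agents with unrestricted nonnegative additive valuations (Gupta and Seetharaman, 2026, Theorem 1.1). Scale such valuations $u_i$ to integers, and apply case I of Lemma 5.2 with $n=k=5$, $a=4$, and $\varepsilon=c-1$. By part (b), an MMS allocation for the $v_i$ gives one for the $u_i$.

Conversely, since $p=n$, properties (E1) and (E2) show that every bundle in an optimal partition for $v_i$ has base value $T$. So agent $i$'s MMS is exactly $T+\mathrm{MMS}_5(u_i,E)$. Property (E1) then extends an MMS allocation for the $u_i$ to one for the $v_i$. $\square$

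## 7 Discussion

The four threshold values come from two mechanisms. The values $1$, $2$, and $3$ arise when the lower goods can fill all the places left by an even distribution of a class, so that every bundle still competes for the remaining goods. The value $5/2$ arises when an uneven distribution leaves three bundles competing with unequal needs. Lemma 4.1 shows that neither mechanism can leave three such bundles within the thresholds.

The existence proof uses basic sets only through Theorem 2.3(b). Any other lower family that is closed under deletion and satisfies Teh's two partition properties may therefore be included without changing the thresholds.

Beyond the thresholds, a weaker share can still be guaranteed. The proof is in Appendix B.

**Proposition 7.1.** *Let $r\ge0$ be an integer. If all $n$ valuations are $c$-extensions with $c\equiv r+1$, then an allocation giving each agent $i$ at least $\mathrm{MMS}_{n+r}(v_i,G)$ can be computed in polynomial time.*

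For $n\ge3$ and a constant $c\in(1,2]$, exactly one extra bundle is thus needed in the worst case.

Our classification concerns conditions that depend only on class size. The counterexamples use many classes of the offending size, and we have not estimated the fraction of the MMS that they force an agent to lose. It remains open how this loss grows as $c$ passes its threshold, and how few offending classes suffice.

## A Proof of Lemma 5.1

Following Kurokawa et al. (2018), we construct a common valuation with few equal partitions and then perturb it. The goods are strings, grouped by one coordinate. The same arrangement has been used for XOS valuations; see the example of Akrami et al. described by Farhat (2026, Section 2.4).

Let $E=\{0,\dots,p-1\}^n$. A *slice* is a set $E_{i,z}=\{x\in E:x_i=z\}$. Let $W\subseteq\mathbb Q^E$ be the space of vectors $w$ with $w(E_{i,z})=w(E)/p$ for every slice. It contains the constant vectors.

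Suppose $X\subseteq E$ satisfies $w(X)=w(E)/p$ for all $w\in W$. Then $\mathbf 1_X-\frac1p\mathbf 1_E$ is a linear combination of the vectors $\mathbf 1_{E_{i,z}}-\frac1p\mathbf 1_E$. Hence $\mathbf 1_X(x)=\sum_i\varphi_i(x_i)$ for some functions $\varphi_i$. If two of these were nonconstant, the sum would take at least three values. So membership in $X$ depends on at most one coordinate. Taking $w$ constant gives $|X|=p^{n-1}$, and $X$ is a slice.

For every other $X$, the equation $w(X)=w(E)/p$ therefore defines a proper subspace of $W$. Finitely many proper subspaces cannot cover the positive vectors of $W$, which form a nonempty relatively open set. After scaling, we obtain a positive integer vector $w$ and an integer $\tau=w(E)/p$ such that the sets of weight $\tau$ are exactly the slices.

Let $\pi_i(x)=|\{j\ne i:x_j=0\}|$, and put $u_i=Qw+\pi_i$ for an integer $Q>\max_i\pi_i(E)$. The slices $E_{i,0},\dots,E_{i,p-1}$ have equal value to agent $i$, so

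$$\mathrm{MMS}_p(u_i,E)=Q\tau+(n-1)p^{n-2}.$$

Suppose $p$ agents receive disjoint bundles of at least this value. Each bundle has $w$-weight at least $\tau$, hence exactly $\tau$, and is a slice. Slices in different coordinates intersect, so the bundles are $E_{j,0},\dots,E_{j,p-1}$ for a single $j$. For $i\ne j$ and $z\ne0$,

$$u_i(E_{j,z})=Q\tau+(n-2)p^{n-2}<\mathrm{MMS}_p(u_i,E).$$

Thus $p-1\ge2$ of the bundles can be given only to agent $j$, a contradiction. $\square$

## B Proof of Proposition 7.1

Fix a valuation whose upper classes are $L_1,\dots,L_s$, and define $k_j$ and $\ell_j$ from $k_1=n$ as in Section 3. We apply Lemma 4.1 to $L_j$ and $D_j$, with $k=k_j+r$ and $\ell=\ell_j$. Its parameter is

$$h=k_{j+1}+r(\ell_j+1)\ge r+1,$$

so $v(D_j)\le hH_j$. If $\ell_j\ge1$, then $h\ge2r+1$, so $v(D_j)\le(h+1)H_j/2$. The conclusion of Lemma 4.1(b) is therefore impossible, whether or not $\ell_j=0$. Since $h\ge k_{j+1}+r$, we obtain

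$$\mathrm{MMS}_{k_j+r}(D_{j-1})\le\ell_jH_j+\min\{H_j,\ \mathrm{MMS}_{k_{j+1}+r}(D_j)\}.$$

Put $\mu=\mathrm{MMS}_{n+r}(G)$. Iterating gives $\mu\le\Lambda_j+H_j$ for all $j\le s$, and

$$\mu\le\Lambda_s+\mathrm{MMS}_{k_{s+1}+r}(D_s)\le\Lambda_s+\mathrm{MMS}_{k_{s+1}}(D_s).$$

By Lemma 4.2, every agent has a surrogate for her value of $\mu$, and it can be constructed in polynomial time. Apply Theorem 2.3(a) to the surrogate valuations. $\square$
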